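# Low-Rank Metric Learning from Random Distance Constraints: Sharp Distribution-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random distance constraints are needed to learn a rank-$r$ Mahalanobis metric in $d$ dimensions by convex optimization. Equivalently, the target is a rank-$r$ kernel matrix inside a $d$-dimensional range space. Existing high-accuracy guarantees with fewer than order $d^2$ constraints require Gaussian-like measurements. We make no assumption on the distribution of the data.

We prove that every positive semidefinite matrix, of any rank, that satisfies $m$ random distance constraints predicts 99% of all distances to within $\exp(-\tilde\Omega(\sqrt{m/(dr)}))$ times the scale of the target. The guarantee is stable under noise and under deviations from low rank. The square root is necessary: for every $r\ge2$, LogDet and von Neumann kernel learning attain this rate on suitable distributions, up to logarithmic factors in the exponent. The behavior changes when the constraints are the sides of random triangles. For every distribution with a density, $O(dr\log^3(2r))$ triangles determine the metric exactly among all positive semidefinite matrices, whereas $\Omega(d^2)$ pairs can be necessary.

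**Keywords:** kernel learning, metric learning, Bregman divergences, sample complexity, low-rank recovery

## 1. Introduction

A common way to supervise a kernel or a distance function is to pick pairs of data points at random and constrain the distance within each pair. The constraints are linear in an unknown positive semidefinite (PSD) matrix, so the learning problem is convex. The matrix has about $d^2/2$ entries, however, while a metric that depends on $r$ relevant directions has only about $dr$ parameters. Imposing the rank destroys convexity.

Kulis et al. (2009) showed that the LogDet and von Neumann divergences confine the learned kernel to the range space of the input kernel. This gives efficient algorithms when a good range space is known in advance. They noted that their methods do not reduce rank, and left changing the range space as an open question. Their experiments also show accurate kernels being learned from the identity matrix and random distance constraints alone. It is natural to ask whether the convex problem can find an unknown low-rank metric, on arbitrary data, from about $dr$ constraints.

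This paper answers that question with three results.

First, positive semidefiniteness does almost all the work of a rank constraint. For every data distribution and every rank-$r$ target, $\tilde O(dr\log^2(1/\varepsilon))$ random pairs force every feasible matrix to be $\varepsilon$-accurate on 99% of all pairs (Theorem 4). Accuracy is measured relative to a quantile of the target distances. No moment, norm, incoherence or condition number enters the bound, and the learner need not know $r$. Noise in the constraints is amplified by at most an absolute constant.

Second, the squared logarithm is the true dependence. For $r\ge2$ and $dr\le m\le cd^2$, the worst-case error of LogDet and von Neumann learning from $m$ pairs is
$$\exp\Big(-\tilde\Theta\big(\sqrt{m/(dr)}\big)\Big),$$
where the tilde hides powers of $\log d$ (Theorem 7). In particular, exact recovery from pairs can take $\Omega(d^2)$ constraints.

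Third, one more point per sample removes the obstruction. If the three distances within each of $O(dr\log^3(2r))$ random triples are given, every feasible matrix is exactly correct on 99% of the data. If the distribution has a density, the target is the only feasible matrix (Theorem 8). In that case Bregman's algorithm converges to the low-rank target from any full-rank input (Proposition 9).

## 2. Background and Related Work

We recall the kernel learning setting and then compare our results with earlier guarantees.

### 2.1 Kernel Learning on a Range Space

Let $X_0$ be an $n\times n$ input kernel of rank $d$, and let the columns of $W$ be an orthonormal basis of its range. Kulis et al. (2009) show that the learned kernel has the form $WBW^T$, where $B$ solves a $d\times d$ problem with input $B_0=W^TX_0W$. If $x$ and $x'$ are two rows of $W$, the learned squared distance between the corresponding data points is $(x-x')^TB(x-x')$. The problem is therefore one of Mahalanobis metric learning (Davis et al., 2007).

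We allow the points to come from an arbitrary distribution on $\mathbb R^d$. The uniform distribution on the rows of $W$ is a special case, and $n$ appears in none of our bounds.

### 2.2 Sample Complexity of Low-Rank Learning

Generalization bounds for metric learning (Verma and Branson, 2015; Cao et al., 2016) hold for broad classes of distributions, but their sample sizes are polynomial in $1/\varepsilon$. So are the rank-sensitive bounds of Jain et al. (2017), which concern noisy comparisons. Treating the problem as linear regression gives high accuracy from order $d^2$ constraints.

The closest results concern recovery from measurements $z^TAz$. Order $dr$ measurements suffice when $z$ has suitable independent sub-Gaussian coordinates (Cai and Zhang, 2015; Chen et al., 2015). Candès and Li (2014) and Demanet and Hand (2014) showed, for rank one and rotation-invariant measurements, that positive semidefiniteness can replace regularization. Kabanava et al. (2016) extended this to rank $r$, with stability, for Gaussian vectors and 4-designs. We require only that $z$ be the difference of two independent data points.

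Matrix completion has order-optimal guarantees under incoherence (Yan et al., 2026). Without incoherence, Kelner et al. (2023) complete 99% of the rows and columns. Barnes et al. (2024) and Montgomery et al. (2024) reconstruct arbitrary point sets from random distances. In all of these works the number of observations grows with the number of points.

Completion with side information (Jain and Dhillon, 2013; Yang and Ma, 2026) reduces that dependence, but it observes bilinear values $x^TAx'$. A distance also contains the unobserved terms $x^TAx$ and $x'^TAx'$, which range over a function space of dimension $d(d+1)/2$. These terms are the source of our lower bound.

We borrow several ideas:

- Lemma 2 is an optimistic rate in the sense of Srebro et al. (2010), proved by the random projection argument for margins (Arriaga and Vempala, 2006).
- Reducing an error geometrically while discarding a little data is central to the algorithm of Kelner et al. (2023). Here it occurs only in the analysis.
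- The potential in Section 5 is modeled on the rescalings of Kent and Tyler (1991) and Forster (2002). Kwan and Wigderson (2024) and Tang et al. (2025) use rescaling to bound the inertia of matrices with prescribed zeros.

## 3. Learning Framework

We now state the problem and develop the two tools on which both upper bounds rest.

### 3.1 Problem Description

For a symmetric matrix $M$, write $M[z]=z^TMz$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Norms are Euclidean for vectors and spectral for matrices unless marked otherwise.

Let $\mu$ be a Borel probability distribution on $\mathbb R^d$, and let $A\succeq0$ be the target. Draw $m\ge d$ independent pairs $(x_i,x_i')$ from $\mu\times\mu$. With $z_i=x_i-x_i'$ and $b_i=A[z_i]$, the learning problem is
$$\begin{array}{ll}\text{minimize}& D_\phi(B,B_0)\\ \text{subject to}& B[z_i]=b_i,\quad 1\le i\le m,\\ & B\succeq0.\end{array}\tag{1}$$
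Here $B_0\succ0$, and $D_\phi$ is one of
$$D_{\ell d}(X,Y)=\operatorname{tr}(XY^{-1})-\log\det(XY^{-1})-d,$$
$$D_{vN}(X,Y)=\operatorname{tr}(X\log X-X\log Y-X+Y).$$

Our upper bounds do not use the objective. They apply to any $B\succeq0$, and we write $\Delta=B-A$ throughout. For a failure probability $\beta\in(0,1)$, set
$$\rho=\frac{d\log^3(em/d)+\log(1/\beta)}{m}.\tag{2}$$

### 3.2 Majorants

A *majorant* of $\Delta$ is a positive definite matrix $Q$ with $Q\succeq\Delta$ and $Q\succeq-\Delta$. The following lemma is where the rank of the target enters.

**Lemma 1** *Suppose that $\Delta+A_1+A_2\succeq0$, where $A_1,A_2\succeq0$ and $\operatorname{rank}(A_1)\le r$. For every $\Sigma\succeq0$,*
$$\inf_Q\operatorname{tr}(Q\Sigma)\le\operatorname{tr}(\Delta\Sigma)+2\sqrt{r\operatorname{tr}(\Delta\Sigma\Delta\Sigma)}+2\operatorname{tr}(A_2\Sigma),$$
*where the infimum is over majorants of $\Delta$.*

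**Proof** Replacing $\Sigma$ by $\Sigma+\epsilon I$ cannot decrease the left side, and the right side is continuous. We may therefore assume $\Sigma\succ0$.

Let $K=\Sigma^{1/2}\Delta\Sigma^{1/2}$, and let $\Pi$ be the orthogonal projector onto the span of its eigenvectors with negative eigenvalues. The matrix $\Sigma^{-1/2}|K|\Sigma^{-1/2}+\epsilon I$ is a majorant for each $\epsilon>0$. Hence the infimum is at most
$$\operatorname{tr}|K|=\operatorname{tr}K-2\operatorname{tr}(\Pi K).$$

Let $\Pi_2$ project onto the intersection of $\operatorname{range}(\Pi)$ with the null space of $\Sigma^{1/2}A_1\Sigma^{1/2}$. Then $\Pi_1=\Pi-\Pi_2$ is a projector of rank at most $r$, so $-\operatorname{tr}(\Pi_1K)\le\sqrt r\,\|K\|_F$. Since $-\Delta\preceq A_1+A_2$, we also have $-\operatorname{tr}(\Pi_2K)\le\operatorname{tr}(A_2\Sigma)$. Adding these bounds gives the result. ■

### 3.3 Generalization of Relative Errors

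Given a majorant $Q$ and a number $\eta>0$, define the relative error
$$k(z,z')=\frac{z^T\Delta z'}{\sqrt{(\eta+Q[z])(\eta+Q[z'])}}.\tag{3}$$
These functions have order $d^2$ parameters, but they generalize as though they had order $d$. The proof uses three standard facts. A hat denotes an average over $m$ independent samples.

- **Random projection** (Arriaga and Vempala, 2006). Let $G$ be $s\times d$ with independent $N(0,1/s)$ entries, and let $0<\epsilon<1$. For fixed $u,v$, the inequality $|u^TG^TGv-u^Tv|\le\epsilon\|u\|\|v\|$ fails with probability at most $4e^{-cs\epsilon^2}$.
- **VC dimension** (Goldberg and Jerrum, 1995). A family of sets defined by one polynomial inequality of bounded degree in $N$ real parameters has VC dimension at most $CN$.
- **Relative deviations** (Anthony and Shawe-Taylor, 1993). If a family has VC dimension at most $v\le m$, then with probability at least $1-\beta'$ all of its sets satisfy $\Pr(E)\le2\widehat\Pr(E)+C(v\log(em/v)+\log(1/\beta'))/m$.

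**Lemma 2** *Let $(z,z')$ have any distribution on $\mathbb R^d\times\mathbb R^d$. With probability at least $1-\beta$ over $m\ge d$ independent samples, every function of the form (3) satisfies*
$$\mathbb E\,k^2\le C\big(\widehat{\mathbb E}\,k^2+\rho\big).$$

**Proof** By scaling $\Delta$ and $Q$, assume $\eta=1$. The matrices $P=(Q+\Delta)/2$ and $N=(Q-\Delta)/2$ are PSD, with $\Delta=P-N$ and $Q=P+N$. The Cauchy–Schwarz inequality gives $|k|\le1$.

Put $L=\log(em/d)$, fix $\epsilon\le1/2$, and let $s=\lceil CL/\epsilon^2\rceil$. With $G$ as above, let $\tilde k$ be obtained from $k$ by replacing $P$ and $N$ with $P^{1/2}G^TGP^{1/2}$ and $N^{1/2}G^TGN^{1/2}$.

Fix $(z,z')$, and apply the projection bound with accuracy $\epsilon/4$ to the six inner products that occur in $k$. With probability at least $1-d/m$ over $G$, the numerator changes by at most $(\epsilon/4)\sqrt{Q[z]Q[z']}$ and the denominator changes by a factor within $1\pm\epsilon/4$. In that case $|\tilde k-k|\le\epsilon$.

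The condition $|\tilde k|>2\epsilon$ is a polynomial inequality of degree four in the $2sd$ entries of $GP^{1/2}$ and $GN^{1/2}$. All such sets therefore belong to one family, depending only on $\epsilon$, of VC dimension at most $v=Csd$. Apply the relative deviation bound to this family and average over $G$. With probability at least $1-\beta'$ over the sample, every $k$ satisfies
$$\Pr(|k|>3\epsilon)\le2\widehat\Pr(|k|>\epsilon)+C\,\frac{dL^2\epsilon^{-2}+\log(1/\beta')}{m}.\tag{4}$$
If $v>m$, then (4) holds trivially.

Use (4) with $\epsilon_j=2^{-j}$ and $\beta'=2^{-j}\beta$ for $1\le j\le\lceil L\rceil$. Every $a\in[-1,1]$ satisfies
$$a^2\le\frac{9d}{m}+36\sum_j\epsilon_j^2\,\mathbf 1\{|a|>3\epsilon_j\},\qquad \sum_j\epsilon_j^2\,\mathbf 1\{|a|>\epsilon_j\}\le\frac43a^2.$$
Multiplying (4) by $36\epsilon_j^2$ and summing over $j$ completes the proof. ■

## 4. Learning from Random Pairs

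This section determines the rate at which (1) learns. We describe the argument informally, prove the upper bound, and then turn to exact recovery and optimality.

### 4.1 Motivation

A direct use of Lemma 2 gives relative error about $\sqrt\rho$, which is only polynomially small. The lemma holds for all majorants at once, however, so the same sample can be used repeatedly.

Suppose a majorant is small on most of the data. Then $\Delta$ is smaller there by a factor of $\sqrt\rho$ in root mean square. Lemma 1 converts this into a new majorant at the cost of a factor $\sqrt r$. The new majorant is small only on average, so a fraction $O(\sqrt{r\rho})$ of the points must be discarded to halve the bound. We can afford about $1/\sqrt{r\rho}$ such halvings.

### 4.2 Formalization via Shrinking Ellipsoids

Let $x,x'$ be independent draws from $\mu$, and let $z=x-x'$. To allow approximately low-rank targets, write $A=A_1+A_2$, where $A_1,A_2\succeq0$ and $\operatorname{rank}(A_1)\le r$ for some $r\ge1$. Define
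$$\sigma=\mathbb E\,A_2[z],\qquad \nu^2=\frac1m\sum_{i=1}^m\Delta[z_i]^2,\qquad \|\Delta\|_S^2=\mathbb E\big(\Delta[z]^2\,\mathbf 1\{x,x'\in S\}\big).$$
If $A$ has rank at most $r$ and $B$ is feasible for (1), then $\nu=0$ and we may take $\sigma=0$.

An *$\eta$-core* is an ellipsoid $\{x:Q[x-a]\le\eta\}$, where $Q$ is a majorant of $\Delta$ and $a\in\mathbb R^d$. Any two points of an $\eta$-core satisfy
$$|\Delta[x-x']|\le Q[x-x']\le4\eta.\tag{5}$$

**Lemma 3** *Assume that the conclusion of Lemma 2 holds for the distribution of $(z,z)$. Let $\eta>0$ satisfy $\eta\sqrt\rho\ge\nu+\sigma/\sqrt r$, and let $S$ be an $\eta$-core. Then $\|\Delta\|_S\le C\sqrt\rho\,\eta$. If also $\mu(S)\ge1/2$, there is an $(\eta/2)$-core of mass at least $\mu(S)-C_1\sqrt{r\rho}$, where $C_1$ is an absolute constant.*

**Proof** Form $k$ from $\eta$ and the majorant that defines $S$. We have $\widehat{\mathbb E}\,k(z,z)^2\le\nu^2/\eta^2\le\rho$, and so $\mathbb E\,k(z,z)^2\le C\rho$. By (5), $|\Delta[z]|\le5\eta|k(z,z)|$ when $x,x'\in S$. This proves the first claim.

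Let $a'$ and $\Sigma$ be the mean and covariance of $\mu$ conditioned on the bounded set $S$. Let $y,y'$ be independent draws from this conditional distribution, with $a'$ subtracted. In the expansion
$$\Delta[y-y']=\big(\Delta[y]+\Delta[y']\big)-2y^T\Delta y',$$
the product of the two terms has mean zero. Therefore
$$\frac{\|\Delta\|_S^2}{\mu(S)^2}=\mathbb E\,\Delta[y-y']^2\ge4\big(\operatorname{tr}(\Delta\Sigma)\big)^2+4\operatorname{tr}(\Delta\Sigma\Delta\Sigma).$$
Moreover, $\operatorname{tr}(A_2\Sigma)=\frac12\mathbb E\,A_2[y-y']\le2\sigma\le2\sqrt{r\rho}\,\eta$.

Lemma 1 now supplies a majorant $Q'$ with $\mathbb E\,Q'[y]=\operatorname{tr}(Q'\Sigma)\le C\sqrt{r\rho}\,\eta$. By Markov's inequality, the points of $S$ with $Q'[x-a']>\eta/2$ have mass at most $2C\sqrt{r\rho}$. ■

**Theorem 4** *Let $\mu$ be any distribution on $\mathbb R^d$. With probability at least $1-\beta$ over $m$ random pairs, the following holds simultaneously for all $r$, all $A=A_1+A_2$ as above, and all $B\succeq0$.*

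*Suppose that $0<\delta\le1/4$, that $r\rho\le c\delta^2$, and that $R>0$ satisfies $\Pr(A[x-x']>R)\le\delta$. Then there is a set $S$ with $\mu(S)\ge1-2\delta$ and*
$$\|B-A\|_S\le C\left(\nu+\frac{\sigma}{\sqrt r}+R\exp\Big(-\frac{c\,\delta}{\sqrt{r\rho}}\Big)\right).\tag{6}$$
*If $\nu=\sigma=0$, the right side of (6) also bounds $|B[x-x']-A[x-x']|$ for all $x,x'\in S$.*

**Proof** Work on the event of Lemma 2 for $(z,z)$, and assume $\sigma<\infty$, since otherwise there is nothing to prove. Set
$$T=\Big\lfloor\frac{\delta}{2C_1\sqrt{r\rho}}\Big\rfloor,\qquad \eta=\max\Big\{\frac{\nu+\sigma/\sqrt r}{\sqrt\rho},\;2^{-T}R\Big\}.$$

We first find an initial core. Choose $\epsilon>0$ so small that $\Pr(\epsilon\|z\|^2>\eta)\le\rho$, and form $k$ from $\eta$ and the majorant $Q=A+B+\epsilon I$. As in Lemma 3, $\mathbb E\,k(z,z)^2\le C\rho$. Outside an event of probability $\delta+C\rho$, we therefore have
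$$k(z,z)\le\tfrac12,\qquad \epsilon\|z\|^2\le\eta,\qquad A[z]\le R.$$
The first two inequalities give $B[z]\le3A[z]+2\eta$. Hence $Q[z]\le4R+3\eta\le2^{T+3}\eta$. Fixing a suitable value of $x'$ as the center, we obtain a $(2^{T+3}\eta)$-core of mass at least $1-\delta-C\rho$.

Now apply Lemma 3 a total of $T+3$ times. When the constant in the hypothesis $r\rho\le c\delta^2$ is small enough,
$$C\rho+(T+3)C_1\sqrt{r\rho}\le\delta.$$
Every core in the sequence thus has mass at least $1-2\delta\ge1/2$. The last one is an $\eta$-core $S$, and the first claim of Lemma 3 gives (6). When $\nu=\sigma=0$, we have $\eta=2^{-T}R$, and (5) gives the pointwise bound. ■

For $\varepsilon\le1/2$, the last term of (6) is at most $\varepsilon R$ once
$$m\ge C\Lambda\big(d\log^3\Lambda+\log(1/\beta)\big),\qquad \Lambda=r\,\delta^{-2}\log^2(1/\varepsilon).$$

The theorem also covers inconsistent constraints. Suppose the values $b_i$ are perturbed arbitrarily, and $B$ is a least squares fit over the PSD cone. Since $A$ is a candidate in that fit, $\nu$ is at most twice the root mean square of the perturbations.

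### 4.3 Exact Recovery

The error vanishes if the discarded mass can be regained by enlarging the core.

**Definition 5** *A distribution has spread at most $\kappa$, where $\kappa\ge3$, if every affine hyperplane has mass less than $5/6$, and every ellipsoid of mass at least $2/3$ has mass at least $5/6$ after dilation by $\kappa$ about its center.*

Spread is affine invariant. Every log-concave density has spread at most $3$. This follows from the inequality $1-\mu(3E)\le(1-\mu(E))^2/\mu(E)$ for symmetric convex sets $E$ (Borell, 1974).

Suppose next that a ball of diameter $D$ has mass at least $5/6$, and that every slab of mass at least $2/3$ has half-width at least $w>0$. An ellipsoid of mass $2/3$ then meets the ball, and all of its semi-axes are at least $w$. Its dilation by $1+D/w$ contains the ball, so
$$\kappa\le\max\{3,\,1+D/w\}.\tag{7}$$
For example, any distribution on the unit ball, perturbed by $N(0,s^2I)$ noise, has spread $O(\sqrt d+1/s)$.

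**Corollary 6** *Let $\mu$ have spread at most $\kappa$, put $\Lambda=r\log^2\kappa$, and let $m\ge C\Lambda(d\log^3(2\Lambda)+\log(1/\beta))$. With probability at least $1-\beta$, every target $A\succeq0$ of rank at most $r$ is the only feasible point of (1).*

**Proof** Work on the event of Lemma 2. Let $B$ be feasible, so that Lemma 3 applies for every $\eta>0$. For large $\eta$ there is an $\eta$-core of mass at least $5/6$.

Apply Lemma 3 to this core $\lceil\log_2(2\kappa^2)\rceil$ times. By the choice of $m$, at most $1/6$ of the mass is lost. Dilating the result by $\kappa$ shows that some $(\eta/2)$-core has mass at least $5/6$. Repeating the argument gives such cores with $\eta\to0$.

Every majorant satisfies $\|Q\|\ge\|\Delta\|$. If $\Delta\ne0$, these cores therefore lie in slabs whose widths tend to zero. All the slabs meet a fixed ball of mass greater than $1/6$, so their central hyperplanes have a convergent subsequence. The limiting hyperplane has mass at least $5/6$, contrary to Definition 5. ■

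### 4.4 Optimality of the Rate

The square root in (6) comes from discarding mass $\sqrt{r\rho}$ at every scale. The next theorem shows that this loss really occurs.

**Theorem 7** *Let $r\ge2$ and $dr\le m\le cd^2$. There are a distribution $\mu$ with a density on $\mathbb R^d$ and a PSD target $A$ of rank $r$, with $A[x-x']\le1$ almost surely, for which the following holds with probability at least $0.9$ over the sample.*

*For either divergence, problem (1) with $B_0=I$ has a positive definite solution $B$, and on a fresh pair*
$$\Pr\Big(\big|B[x-x']-A[x-x']\big|\ge\exp\big(-C\sqrt{m/(dr)}\,\log d\big)\Big)\ge\frac13 .$$
*Moreover, $\mu$ has spread at most $\exp(C\sqrt{m/(dr)}\log d)$.*

The proof is in Appendix A. For constant $\delta$ and $\beta$, the exponent matches that of (6) within a factor $O(\log^{5/2}d)$. The last assertion shows that the term $dr\log^2\kappa$ in Corollary 6 is also optimal up to powers of $\log d$, until it reaches order $d^2$.

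## 5. Learning from Random Triples

The distribution in Theorem 7 places points at many different scales. A distance between points of very different sizes says almost nothing about their inner product. A third point supplies the missing information by polarization.

In this section the sample consists of $m\ge d$ independent triples from $\mu\times\mu\times\mu$. We call $B\succeq0$ *consistent* if it agrees with $A$ on the three distances within each triple.

**Theorem 8** *Let $\mu$ be any distribution on $\mathbb R^d$. With probability at least $1-2\beta$, the following holds for all $r\ge1$, all $A\succeq0$ of rank at most $r$, and all consistent $B$. There is an affine subspace $H$ with $\mu(H)\ge1-C\sqrt{r\rho}$ such that*
$$B[x-x']=A[x-x']\quad\text{for all }x,x'\in H.$$
*In particular, if no hyperplane has mass greater than $1/2$ and $m\ge Cr(d\log^3(2r)+\log(1/\beta))$, then $B=A$.*

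**Proof** Write a triple as $(x^0,x,x')$, and put $z=x-x^0$ and $z'=x'-x^0$. On each sampled triple, $\Delta[z]=\Delta[z']=\Delta[z-z']=0$, and hence $z^T\Delta z'=0$. Apply Lemma 2 to $(z,z')$ and to $(z,z)$. For every majorant and every $\eta>0$,
$$\mathbb E\big(k(z,z')^2+k(z,z)^2\big)\le C\rho.\tag{8}$$

Let $\theta=C_2\sqrt{r\rho}$, with $C_2$ chosen below. We may assume $\theta\le1/4$, since otherwise the first claim is trivial. Condition $\mu$ on a closed ball of mass at least $1-\theta$. Inequality (8) persists with a larger absolute constant, and all expectations below refer to the conditioned distribution. If that distribution has an atom of mass at least $1-\theta$, take $H$ to be the atom. Assume from now on that it has none.

For a function $q(x)=Q[x-a]$, with $Q$ a majorant, define
$$\Psi(q,\eta)=\mathbb E\log\Big(1+\frac{q(x)}{\eta}\Big)+\theta\log\eta.$$
We show that $\Psi$ is unbounded below.

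Fix $q$. The derivative of $\Psi$ with respect to $\log\eta$ is $\theta-\mathbb E\,q/(\eta+q)$. It increases from $\theta-\Pr(q>0)<0$ to $\theta$. Hence some $\eta$ minimizes $\Psi(q,\cdot)$, and it satisfies
$$\mathbb E\,\frac{q}{\eta+q}=\theta.\tag{9}$$

By (9), $\Pr(q>\eta)\le2\theta\le1/2$. We can therefore fix a point $x^0$ with $q(x^0)\le\eta$ at which the conditional version of (8) holds with twice the constant. For this $x^0$, let
$$\Sigma=\mathbb E\,\frac{zz^T}{\eta+Q[z]},\qquad z=x-x^0.$$
Given $x^0$, the vectors $z$ and $z'$ are independent and identically distributed. Thus
$$\operatorname{tr}(\Delta\Sigma)=\mathbb E\,k(z,z),\qquad \operatorname{tr}(\Delta\Sigma\Delta\Sigma)=\mathbb E\,k(z,z')^2.$$
Lemma 1, with $A_2=0$, gives a majorant $Q'$ with $\operatorname{tr}(Q'\Sigma)\le C\sqrt{r\rho}$.

Put $q'(x)=Q'[x-x^0]$. Since $\eta+Q[z]\le\eta+2q(x)+2q(x^0)\le3(\eta+q(x))$, we obtain
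$$\mathbb E\,\frac{q'}{\eta+q}\le3\operatorname{tr}(Q'\Sigma)\le\frac\theta2$$
for a sufficiently large $C_2$. Using $\log u\le u-1$ and (9),
$$\Psi(q',\eta)-\Psi(q,\eta)=\mathbb E\log\frac{\eta+q'}{\eta+q}\le\mathbb E\,\frac{q'-q}{\eta+q}\le-\frac\theta2.$$
Alternating this step with minimization over $\eta$ produces a sequence with $\Psi(q_j,\eta_j)\to-\infty$.

Because $\Psi\ge\theta\log\eta$, we have $\eta_j\to0$. For large $j$ we also have $\Psi(q_j,\eta_j)\le0$, that is,
$$\mathbb E\log(1+q_j/\eta_j)\le\theta\log(1/\eta_j).$$
Markov's inequality gives $\Pr(q_j>\sqrt{\eta_j})\le2\theta$.

Let $S_j$ be the set of points in the ball with $q_j\le\sqrt{\eta_j}$. These compact sets have a subsequence that converges in Hausdorff distance to a compact set $S$. Every neighborhood of $S$ contains all late terms of the subsequence, so $S$ has conditional mass at least $1-2\theta$. By (5) and continuity, $\Delta[x-x']=0$ for all $x,x'\in S$. Polarization extends this to the affine hull $H$ of $S$, and $\mu(H)\ge1-3\theta$.

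Under the hypotheses of the last assertion, $\mu(H)>1/2$. Then $H=\mathbb R^d$, and so $\Delta=0$. ■

The rank-$r$ PSD matrices form a manifold of dimension $dr-r(r-1)/2$, and each triple gives three linear measurements. Thus $\Omega(dr)$ triples are needed to distinguish all targets. Theorem 8 is optimal up to the factor $\log^3(2r)$.

## 6. Algorithms

We now relate the guarantees to computation and note their limits.

### 6.1 Bregman Methods with a Full-Rank Input

Theorem 4 charges only $C\nu$ for solving the constraints inexactly. Given a bound $\Theta\ge\operatorname{tr}A$, the ellipsoid method reaches residual $\nu$ in time polynomial in the input size and $\log(\Theta/\nu)$. The stated accuracy is therefore attainable in polynomial time. The methods of Kulis et al. (2009) also drive the residual to zero, even when no positive definite matrix is feasible.

**Proposition 9** *Suppose that $b_i=A[z_i]>0$ for every constraint and that $B_0\succ0$. Let $B_s$ denote either*

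*(a) the $s$th iterate of cyclic von Neumann projections onto the constraints, or*

*(b) the minimizer of the LogDet objective with slack, $D_{\ell d}(B,B_0)+s\sum_i\psi(B[z_i]/b_i)$, where $\psi(u)=u-1-\log u$.*

*Then $B_s[z_i]\to b_i$ for every $i$ as $s\to\infty$. If $A$ is the only PSD solution of the constraints, then $B_s\to A$.*

**Proof** In case (a), a projection satisfies $\log B_{s+1}=\log B_s+\alpha z_iz_i^T$ and $B_{s+1}[z_i]=A[z_i]$. Expanding the divergences gives
$$D_{vN}(A,B_s)-D_{vN}(A,B_{s+1})-D_{vN}(B_{s+1},B_s)=\alpha\,(A-B_{s+1})[z_i]=0.$$
Since $D_{vN}(A,B_0)$ is finite, the iterates are bounded and $\sum_sD_{vN}(B_{s+1},B_s)<\infty$. The generating function of $D_{vN}$ is strongly convex on bounded sets, so $B_{s+1}-B_s\to0$. Each constraint is satisfied once per cycle, and hence all residuals tend to zero.

In case (b), the objective at $A+s^{-1/2}B_0$ is $O(\log s)$. Thus $\sum_i\psi(B_s[z_i]/b_i)=O(s^{-1}\log s)$, which tends to zero.

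Now assume uniqueness. If $B_s$ were unbounded, a subsequence of $B_s/\|B_s\|$ would converge to some nonzero $Y\succeq0$ with $Y[z_i]=0$ for all $i$. Then $A+Y$ would be a second solution. So $B_s$ is bounded, and $A$ is its only limit point. ■

In the settings of Corollary 6 and Theorem 8, these methods therefore discover the range space of the target. Every $B_s$ has full rank, and the rank drops in the limit.

### 6.2 Limitations

Our results concern real-valued distances, possibly noisy, and do not treat binary similarity labels. The sets $S$ and $H$ may depend on the solution $B$. Theorem 7 is a worst-case statement about the convex programs (1): its distribution depends on $m$, and it does not rule out better non-convex estimators. Finally, Proposition 9 gives no bound on the number of projection cycles.

## 7. Conclusions

Convex metric learning adapts to an unknown low rank on every data distribution. With random pairs, its worst-case error decays exponentially in $\sqrt{m/(dr)}$, up to logarithmic factors in the exponent. With random triples, it is exact from nearly $dr$ constraints.

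The optimal logarithmic factors remain open, as does the rate for pairs when $r=1$, where our lower bound does not apply. It would also be valuable to find an analogous theory for relative comparisons.

## Appendix A. Necessity of the Square Root

We prove Theorem 7. The data will occupy $J$ widely separated scales, and the target will give every point almost its Euclidean norm. The identity matrix then nearly satisfies all constraints between different scales. Each scale has about $m/J^2$ internal constraints. We absorb these using order $dr$ parameters per scale that do not affect the norms of the points. This is possible when $J^2$ is of order $m/(dr)$.

**The distribution.** Put $J=\lceil10\sqrt{m/(dr)}\rceil$ and $p=\lfloor d/(2r)\rfloor$. The hypothesis gives $d/r\ge1/c$. By taking $c$ small, we may assume that $d$ is as large as needed, that $p\ge d/(4r)$, and that $10\le J\le p$. Set
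$$\tau=d^{-23},\qquad \gamma=d^{-114}.$$

Regard $\mathbb R^r\otimes(\mathbb R^J\oplus\mathbb R^p)$ as a subspace of $\mathbb R^d$. Let $e_j$ and $f_l$ be the standard bases of $\mathbb R^J$ and $\mathbb R^p$, and let $e=\sum_je_j$. Independently and uniformly, draw a level $j\in\{1,\dots,J\}$, unit vectors $t\in\mathbb R^r$ and $\zeta\in\mathbb R^p$, and a point $w$ in the unit ball of $\mathbb R^d$. Define
$$y=t\otimes(e_j+\tau\zeta),\qquad x=\gamma^jy+\gamma^{J+1}w,\qquad A=(1+\tau^2)\,I_r\otimes ee^T.$$

The law $\mu$ of $x$ has a density. The matrix $A$ has rank $r$ and norm at most $d$, so $A[x-x']\le1$. Every one-dimensional marginal of $\mu$ has density at most $C\sqrt d\,\gamma^{-J-1}$. By (7), the spread is at most $d^{CJ}$, as claimed.

For two draws, direct calculation gives
$$y^T(A-I)y'=(t^Tt')\big(\mathbf 1\{j\ne j'\}+\tau^2(1-\zeta^T\zeta')\big).\tag{10}$$
In particular, $(A-I)[y]=0$.

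**Idealized constraints.** Order each sampled pair so that $j\le j'$, and rescale its constraint vector to $\hat z=\gamma^{-j}(x-x')$. If $j<j'$, call the pair *mixed* and put $u=y$. If $j=j'$, call it *internal* and put $u=y-y'$. In both cases $\|u\|\le3$ and $\|\hat z-u\|\le4\gamma$. Consequently, every symmetric $E$ satisfies
$$|E[\hat z]-E[u]|\le28\gamma\|E\|.\tag{11}$$

We use two kinds of symmetric corrections. The first kind is $F\in\mathrm{Sym}(\mathbb R^r)\otimes\mathrm{Sym}(\mathbb R^p)$, for which
$$F[y]=\tau^2\langle F,\;tt^T\otimes\zeta\zeta^T\rangle.\tag{12}$$

The second kind is
$$G=\sum_{j,l}\Omega_{jl}\otimes(e_jf_l^T-f_le_j^T),$$
where each $\Omega_{jl}$ is a skew-symmetric $r\times r$ matrix. Since $t^T\Omega_{jl}t=0$, we have $G[y]=0$ for every $y$. Writing $\Omega_j=\sum_l\Omega_{jl}\otimes f_l$, an internal pair at level $j$ has
$$G[y-y']=\tau\big\langle\Omega_j,\;(tt'^T-t't^T)\otimes(\zeta-\zeta')\big\rangle.\tag{13}$$

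**Quantitative independence.** Consider $J+1$ families of tensors. The first consists of $tt^T\otimes\zeta\zeta^T$ over the mixed pairs. It lies in a space of dimension at least $r^2p^2/4\ge d^2/64\ge m$.

For each level, a further family consists of $(tt'^T-t't^T)\otimes(\zeta-\zeta')$ over the internal pairs at that level. It lies in a space of dimension $\binom r2p\ge dr/16$. Its size is binomial with mean $m/J^2\le dr/100$. By the Chernoff bound, with probability at least $1-J2^{-dr/16}$, no family has more members than the dimension of its space. Condition on levels with this property.

We claim that, with probability $1-O(d^{-2})$, each tensor is at distance at least $d^{-18}$ from the span of the others in its family. Fix a tensor, condition on the others, and choose a unit tensor $\xi$ in their space that is orthogonal to them. Since $m\le d^2$, it suffices to show that the inner product with $\xi$ is below $d^{-18}$ in absolute value with probability $O(d^{-4})$.

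We use the inequality of Carbery and Wright (2001). A nonzero polynomial $\pi$ of degree $\ell$ in standard Gaussian variables satisfies
$$\Pr\big(|\pi|\le s(\mathbb E\pi^2)^{1/2}\big)\le C\ell s^{1/\ell}.$$
Represent $t,t',\zeta$ as normalized standard Gaussian vectors $g,g',h$. Their squared norms are at most $d$, except with exponentially small probability.

*Mixed pairs.* Let $\pi=\langle\xi,gg^T\otimes hh^T\rangle$. A symmetric matrix $M$ satisfies $\mathbb E\,M[g]^2\ge2\|M\|_F^2$. Applying this to $g$ and then to $h$ gives $\mathbb E\pi^2\ge4$. Hence $|\pi|\ge d^{-16}$ except with probability $O(d^{-4})$. Dividing by $\|g\|^2\|h\|^2$ gives the required bound.

*Internal pairs.* Write $\xi=\sum_l\xi_l\otimes f_l$ with $\xi_l$ skew-symmetric. The inner product equals $2\omega^T(\zeta-\zeta')$, where $\omega_l=t^T\xi_lt'$. Some $l$ has $\mathbb E(g^T\xi_lg')^2=\|\xi_l\|_F^2\ge1/p$. Hence $\|\omega\|\ge d^{-10}$ except with probability $O(d^{-4})$. The projection of $\zeta$ on any unit vector has density at most $\sqrt p$. Conditioning on $t,t',\zeta'$, we find $|\omega^T(\zeta-\zeta')|\ge d^{-15}$ except with further probability $O(d^{-4})$. This proves the claim.

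**A feasible matrix near the identity.** By the claim, each family has a dual system of tensors with norms at most $d^{18}$. Put $K=d^{20}$. Equations (12) and (13) then have two consequences:

- Any values in $[-1,1]$ on the mixed pairs are realized as $F[u]$ with $\|F\|_F\le K/\tau^2$.
- Any values in $[-1,1]$ on the internal pairs are realized as $G[u]$ with $\|G\|_F\le K/\tau$. This $G$ vanishes on the mixed pairs.

Both constructions are linear in the prescribed values. Choosing first $F$ and then $G$, we obtain a right inverse of the map $E\mapsto(E[u_i])_{i\le m}$. Its norm from $\ell_\infty$ to the Frobenius norm is at most
$$\frac K{\tau^2}+\frac K\tau\Big(1+\frac{9K}{\tau^2}\Big)\le\frac{11K^2}{\tau^3}=11d^{109}.$$
By (11) and a Neumann series, the true constraint map $E\mapsto(E[\hat z_i])_{i\le m}$ has a right inverse of norm at most $22d^{109}$.

By (10), $(A-I)[u]$ is zero on the mixed pairs and has absolute value at most $4\tau^2$ on the internal pairs. Hence some $G$ with $\|G\|_F\le4K\tau=4d^{-3}$ satisfies $(I+G)[u_i]=A[u_i]$ for all $i$.

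Since $\|I+G-A\|\le2d$, inequality (11) shows that $I+G$ violates each rescaled constraint by at most $56\gamma d$. The right inverse removes these violations with a correction of Frobenius norm $O(d^{-4})$. Thus (1) has a feasible point within Frobenius distance $d^{-2}$ of $I$.

**The error of the solution.** Each divergence from $I$ is a sum, over the eigenvalues $\lambda$, of a nonnegative convex function that vanishes at $1$. Near $1$, this function lies between $(\lambda-1)^2/4$ and $(\lambda-1)^2$. The optimal value of (1) is therefore at most $d^{-4}$. It is attained, and the solution satisfies $\|B-I\|\le2d^{-2}$. In particular, $B$ is positive definite.

For a fresh pair, consider the event that $j\ne j'$ and $|t^Tt'|\ge1/d$. Its probability is at least $1-1/J-C\sqrt r/d\ge2/3$. On this event, (10) gives
$$\gamma^{-j-j'}|x^T\Delta x'|\ge\frac1d-\frac4{d^2}-C\gamma d\ge\frac1{2d}.$$

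Both the event and the distribution are invariant under $(t',w')\mapsto(-t',-w')$, which replaces $x'$ by $-x'$. Also,
$$\Delta[x+x']-\Delta[x-x']=4x^T\Delta x'.$$
It follows that $|\Delta[x-x']|\ge2|x^T\Delta x'|$ on at least half of the event. With probability at least $1/3$, therefore,
$$|\Delta[x-x']|\ge\gamma^{2J}/d=d^{-228J-1}.$$
Since $J\le11\sqrt{m/(dr)}$, Theorem 7 follows. ■
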